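# LOCAL POLYNOMIAL FITTING WITH MARTINGALE ERRORS AND ARBITRARILY DEPENDENT PREDICTORS: NORMAL APPROXIMATION OUTSIDE EXCEPTIONAL POINTS AND BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate local polynomial fitting of any order, with a compactly supported kernel, a continuous positive variance function, and martingale difference errors having bounded conditional moments of order $2+\delta$. Lu (1999) proved asymptotic normality for stationary predictors under a short-range dependence condition. We first find the condition on the predictors that is necessary and sufficient for the studentized fit to be asymptotically normal and independent of its nondegenerate design matrices for all such errors. We then remove stationarity and all dependence assumptions. Outside a set of points of small measure, the normal approximation holds to any given accuracy, for small bandwidths with large nominal local sample size, except on a set of bandwidths of bounded logarithmic measure. The approximation is asserted where the local density estimate is bounded away from zero and infinity. The bound depends neither on the sample size nor on the law of the predictors. An example shows that neither exceptional set can be omitted.

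*Key words and phrases:* Adaptive design, asymptotic normality, confidence intervals, martingale regression, partial derivative estimation.

## 1. Introduction

Inference from a local polynomial fit rests on a central limit theorem. For time series, Masry (1996) obtained one under mixing conditions. Lu (1999, Theorems 1 and 2) showed that less is needed when the errors are martingale differences. That paper proves joint asymptotic normality of local linear and local quadratic fits for stationary predictors satisfying condition (C) below, and suggests that (C) may be minimal.

Later work on kernel estimators has widened the class of predictors. Wu *et al.* (2010) use predictive dependence measures, and Laïb and Louani (2010) use ergodicity with conditions on conditional distributions. As in Lai and Wei (1982), the normalized design matrices then have nonrandom limits. Random limits occur for the $\beta$-null recurrent chains of Karlsen and Tjøstheim (2001) and the integrated processes of Wang and Phillips (2009); see also the martingale limit theorem of Wang (2014). Duffy (2017) obtains normality uniformly in the autoregressive root of a linear predictor. The martingale coupling of Cattaneo *et al.* (2022) is effective when the conditional variance is close to a matrix known at time zero. Each of these results needs either a stabilizing design or a particular dynamic structure. Delattre and Gaïffas (2011) need neither, but they prove error bounds rather than a limit law.

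We ask what remains true when nothing is assumed about the dependence of the predictors. Theorem 1 identifies the exact replacement for (C), and contains Lu's theorems for compactly supported kernels. Theorem 2, the main result, applies to every adapted sequence of predictors. At all points outside a set of small measure, it allows only a bounded number of octaves of exceptional bandwidths, although the available range has order $\log n$ octaves. The usual variance and leading bias formulae remain valid, with the design density replaced by its estimate, provided that estimate stays away from zero and infinity. Theorem 3 removes the exceptional points when the predictors have bounded equicontinuous conditional densities. We know of no earlier normal approximation for the ordinary fit in the generality of Theorem 2. Section 3 gives confidence intervals for partial derivatives and shows that both kinds of exception occur.

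Several tools are borrowed. Exponential martingales are classical in this subject (Hall and Heyde (1980)), and condition (D) below is related to the orthogonality condition for stable convergence of Jacod (1997). The Appendix uses the Calderón–Zygmund decomposition (Stein (1970)), the comparison of averages with a dyadic martingale of Jones *et al.* (1998), and a count of martingale jumps in the manner of Lépingle (1976).

The observations follow the model
$$Y_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with $X_i\in\mathbb R^p$. We impose two conditions.

**(A)** $X_i$ and $\varepsilon_i$ are adapted to a filtration $\{\mathcal F_i\}$, with $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})=1$.

**(B)** $E(|\varepsilon_i|^{2+\delta}\mid\mathcal F_{i-1})\le c_0$ for constants $\delta\in(0,1]$ and $c_0$.

The predictors together with the filtration are called the *design*. The further condition in Lu (1999), which goes back to Castellana and Leadbetter (1986), is as follows.

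**(C)** $\{X_i\}$ is strictly stationary with density $f$, the pair $(X_1,X_{j+1})$ has a density $f_j$, and $\sup_{u,v}\sum_{j\ge1}|f_j(u,v)-f(u)f(v)|<\infty$.

This condition excludes lag vectors with $p\ge2$, since $(X_1,X_2)$ then has no density.

## 2. Local polynomial fitting

Fix a compact set $U\subset\mathbb R^p$ and a compact neighborhood $U^+$ of it, on which $\nu$ is continuous and positive. The kernel $K\ge0$ is bounded and Riemann integrable, vanishes outside the unit ball, and has $\int K>0$. Let $\kappa$ be the volume of the unit ball. Let $v(u)=(u^\alpha)_{|\alpha|\le q}\in\mathbb R^d$ list the monomials of degree at most $q$, starting with 1.

For $x\in U$, the *window* is the closed ball with center $x$ and radius $h$, always taken to lie in $U^+$. Let $N(x)$ be the number of $X_0,\dots,X_{n-1}$ in the window. With $u_i=(X_{i-1}-x)/h$, put
$$S(x)=\sum_iK(u_i)v(u_i)v(u_i)^T,\qquad \Omega(x)=\sum_i\nu(X_{i-1})K(u_i)^2v(u_i)v(u_i)^T .$$
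The fit of order $q$ and its centering are
$$\hat\theta(x)=S(x)^{-1}\sum_iK(u_i)v(u_i)Y_i,\qquad \bar\theta(x)=S(x)^{-1}\sum_iK(u_i)v(u_i)m(X_{i-1}).$$
The inverse of a singular matrix is read as zero. For smooth $m$ the target is $\theta(x)=(h^{|\alpha|}\partial^\alpha m(x)/\alpha!)_{|\alpha|\le q}$, and $\bar\theta-\theta$ is the smoothing bias. Define
$$S_0=\int Kvv^T,\qquad \Omega_0=\int K^2vv^T,\qquad \Sigma=S_0^{-1}\Omega_0S_0^{-1},$$
$$B(x)=S_0^{-1}\int K(u)v(u)\sum_{|\alpha|=q+1}\frac{\partial^\alpha m(x)}{\alpha!}u^\alpha\,du .$$

We consider points $x_1,\dots,x_\ell\in U$ with disjoint windows. Let $T$ stack the studentized errors $\Omega(x_k)^{-1/2}S(x_k)\{\hat\theta(x_k)-\bar\theta(x_k)\}$. Throughout, $Z$ is a standard normal vector in $\mathbb R^{\ell d}$, independent of everything else.

### 2.1 *A necessary and sufficient condition*

Limits in this subsection are taken along an arbitrary sequence of models. The sample size, design, errors, points and bandwidth may all vary, while $\delta$ and $c_0$ stay fixed. For nonrandom numbers $a\to\infty$, let
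$$G=a^{-1}\big(N(x_k),S(x_k),\Omega(x_k)\big)_{k\le\ell}.$$
Let $\mathcal O$ be the open set of values of $G$ at which all the matrices are positive definite. Let $\mathcal L$ be the class of Lipschitz functions with compact support in $\mathcal O$. For a bounded random variable $\Phi$, write
$$\Delta_i\Phi=E(\Phi\mid\mathcal F_i)-E(\Phi\mid\mathcal F_{i-1}).$$
With $K_i=\sum_kK((X_{i-1}-x_k)/h)$, the new condition is

**(D)** $\displaystyle D(\varphi):=a^{-1/2}E\sum_{i=1}^nK_i\,|\Delta_i\varphi(G)|\to0$ for every $\varphi\in\mathcal L$.

The quantity $D(\varphi)$ measures how much the forecast of the final design matrices is revised at the moments when a relevant response is observed. It depends only on the design, and (2.5) below shows that it is always bounded.

Errors are *admissible* for a design if they satisfy (A) and (B), possibly after an independent i.i.d. sequence has been adjoined term by term to the filtration. Such an enlargement does not change $D(\varphi)$.

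**THEOREM 1.** *The following are equivalent.*

(i) *Condition* (D) *holds.*

(ii) *For all admissible errors, all bounded continuous $\psi$ and all $\varphi\in\mathcal L$,*
$$E\big[\{\psi(T)-E\psi(Z)\}\varphi(G)\big]\to0 .$$

*If $G$ is tight in $\mathcal O$ and $G/\|G\|$ converges in probability to a constant, they are also equivalent to*

(iii) *$T\to N(0,I)$ in distribution for all admissible errors.*

**COROLLARY 1.** *Assume* (A)–(C). *Let the points be fixed, with $f$ continuous and positive at each of them. If $h\to0$ and $nh^p\to\infty$, the vectors $(nh^p)^{1/2}\{\hat\theta(x_k)-\bar\theta(x_k)\}$ are asymptotically independent with laws $N(0,\nu(x_k)\Sigma/f(x_k))$.*

*Remark 1.* Under (C) and for $m\in C^{q+1}$, the variance bound in the proof of Corollary 1 shows that $\bar\theta-\theta$ is within $O_P(h^{q+1}(nh^p)^{-1/2})$ of the nonrandom vector $(ES)^{-1}E\{S(\bar\theta-\theta)\}$. This vector depends only on the marginal density, $m$, $K$ and $h$. Its Taylor expansions for $q=1,2$ give the bias terms considered by Lu (1999).

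### 2.2 *Arbitrary designs*

Let $b>0$ be any number with
$$b\ \ge\ E\,\#\{i\le n:X_{i-1}\in U^+\}.\tag{2.1}$$
The choice $b=n$ is always allowed. Smaller values suit predictors that visit $U^+$ rarely. Put
$$\hat f(x)=\frac{N(x)}{\kappa bh^p},\qquad R(x)=\Big(\frac{bh^p\hat f(x)}{\nu(x)}\Big)^{1/2}\Sigma^{-1/2}\{\hat\theta(x)-\bar\theta(x)\},\tag{2.2}$$
and let $R$ stack $R(x_1),\dots,R(x_\ell)$. For $b=n$, this is the standardization of Corollary 1 with $\hat f$ in place of $f$. The *logarithmic measure* of a set of bandwidths is its measure under $dh/h$, so an octave $[h,2h]$ has measure $\log2$.

**THEOREM 2.** *Assume only* (A) *and* (B). *Fix $\ell$, a bounded continuous $\psi$ on $\mathbb R^{\ell d}$, a continuous $\chi$ with compact support in $(0,\infty)^\ell$, and $\zeta>0$. There is a constant $C$, not depending on $n$, $b$ or the design, with the following property.*

*For every $n$, every design and every $b$ satisfying* (2.1), *there is a set $U_0\subset U$ of Lebesgue measure at most $\zeta$ such that, for any distinct $x_1,\dots,x_\ell\in U\setminus U_0$,*
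$$\Big|E\big[\{\psi(R)-E\psi(Z)\}\,\chi(\hat f(x_1),\dots,\hat f(x_\ell))\big]\Big|\le\zeta\tag{2.3}$$
*for all $h$ with $h\le1/C$, $bh^p\ge C$ and disjoint windows, except for $h$ in a set of logarithmic measure at most $C$.*

*If $m$ is $C^{q+1}$ on a neighborhood of $U^+$, the same holds with $\bar\theta$ replaced by $\theta+h^{q+1}B$ in* (2.2), *for those $h$ that also satisfy $bh^{p+2q+2}\le1/\zeta$. The constant $C$ then depends on $m$ as well.*

*Remark 2.* Stationarity, recurrence and the existence of densities are not assumed, and $\hat f$ need not converge in any sense. For a given design, the exceptional sets are nonrandom and are the same for all errors satisfying (A) and (B). The bandwidth restrictions are the finite-sample form of $h\to0$ and $nh^p\to\infty$.

*Remark 3.* The weight $\chi$ takes over the role of the assumption $0<f(x)<\infty$. The theorem says nothing about samples in which $\hat f$ is close to zero, as is typical for a singular design. The weight can be omitted when $\hat f$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. The proof does not give an explicit value of $C$.

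**THEOREM 3.** *Assume* (A) *and* (B), *and fix distinct $x_1,\dots,x_\ell\in U$ and $r\ge1$. Suppose that, for $i\ge r$, the conditional law of $X_i$ given $\mathcal F_{i-r}$ has a density $p_i$ on fixed neighborhoods of these points, with*
$$p_i\le c_1,\qquad |p_i(y)-p_i(x_k)|\le\omega(|y-x_k|).$$
*Here $c_1$ and $\omega$ are nonrandom and $\omega(0+)=0$. Then the conclusions of Theorem 2 hold at these points with $b=n$, and $C$ depends on the design only through $r$, $c_1$, $\omega$ and the neighborhoods.*

### 2.3 *Proofs of the theorems*

In the proofs, $C$ denotes constants that may change from line to line.

Let $I_i$ indicate that $X_{i-1}$ lies in one of the windows. For $\Lambda>0$ put
$$J_i=I_i\,1\{I_1+\dots+I_i\le\Lambda a\}.\tag{2.4}$$
Then $J_i$ is $\mathcal F_{i-1}$-measurable and $\sum J_i\le\Lambda a$. Given $\varphi\in\mathcal L$, choose $\Lambda$ so that $\varphi(G)=0$ when $\sum I_i>\Lambda a$. On $\{\varphi(G)\ne0\}$ we have $J_i=I_i$ for all $i$. Moreover, $\Delta_i\varphi(G)=0$ whenever $J_i\ne I_i$. Martingale increments are orthogonal, so the Cauchy–Schwarz inequality gives, for every bounded $\Phi$,
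$$D(\varphi)\le\|K\|_\infty\Big\{a^{-1/2}E\sum_iJ_i|\Delta_i\Phi|+\Lambda^{1/2}\|\varphi(G)-\Phi\|_2\Big\}.\tag{2.5}$$
Similarly, $|D(\varphi)-D(\varphi')|\le\|K\|_\infty\Lambda^{1/2}\sup|\varphi-\varphi'|$ when $\Lambda$ serves for both functions.

We need three lemmas. The first two are proved at the end of this subsection, and the third in the Appendix.

**LEMMA 1.** *Assume* (A) *and* (B). *Let $w_j$ be real and $\mathcal F_{j-1}$-measurable, with $|w_j|\le\gamma$ and $V=\sum w_j^2\le L$. Let $M=\sum w_j\varepsilon_j$. For a real $\mathcal F_n$-measurable $\Phi$ with $|\Phi|\le1$, put $D=E\sum|w_j\Delta_j\Phi|$. Then*
$$|E\,\Phi(e^{\mathrm iM+V/2}-1)|\le C(\gamma^\delta+D^{\delta/(2+\delta)}),$$
*where $C$ depends only on $L$, $\delta$ and $c_0$.*

**LEMMA 2.** *Let $J_i(h)$ be given by* (2.4) *with $a=bh^p$. For every bounded $\Phi$ not depending on $h$,*
$$\int_0^\infty\Big\{(bh^p)^{-1/2}E\sum_iJ_i(h)|\Delta_i\Phi|\Big\}^2\frac{dh}h\le\frac{4\Lambda}p\,E\Phi^2 .$$

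Let $\mathcal K$ be the finite family consisting of the indicator of the unit ball, the functions $K(u)u^\alpha$ with $|\alpha|\le2q+1$, and the functions $K(u)^2u^\alpha$ with $|\alpha|\le2q$. For $k\in\mathcal K$ write
$$\hat k(x,h)=(bh^p)^{-1}\sum_ik((X_{i-1}-x)/h).$$
Call $x$ *$(\eta,L)$-regular* if the range $\{h:h\le1/L,\ bh^p\ge L\}$ can be divided into at most $L$ nonrandom intervals, each with an $\mathcal F_n$-measurable variable $\lambda\in[0,L]$, such that
$$P\Big(\max_{k\in\mathcal K}\Big|\hat k(x,h)-\lambda\int k\Big|>\eta\Big)\le\eta\tag{2.6}$$
for all $h$ in the range outside a set of logarithmic measure at most $L$. In (2.6), $\lambda$ is the variable attached to the interval containing $h$.

**LEMMA 3.** *For every $\eta>0$ there is $L$ such that, for every $n$, every design and every $b$ satisfying* (2.1), *all points of $U$ outside a set of measure at most $\eta$ are $(\eta,L)$-regular.*

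**PROOF OF THEOREM 1.** Let $z_i\in\mathbb R^{\ell d}$ stack the vectors $\nu^{1/2}(X_{i-1})K(u_i)v(u_i)$ for the $\ell$ points. Put
$$W=a^{-1/2}\sum z_i\varepsilon_i,\qquad H=a^{-1}\sum z_iz_i^T .$$
Since the windows are disjoint, $H$ is block diagonal with blocks $\Omega(x_k)/a$. Hence $T=H^{-1/2}W$ when $G\in\mathcal O$. Also $|z_i|\le CK_i$.

*(i) implies (ii).* Fix $t\in\mathbb R^{\ell d}$. Apply Lemma 1 with $w_i=a^{-1/2}J_it^Tz_i$ and with $\Phi$ a constant multiple of $\varphi(G)e^{-t^THt/2}$, which is a function of $G$ in $\mathcal L$. Condition (D) gives
$$E\,\varphi(G)\big(e^{\mathrm it^TW}-e^{-t^THt/2}\big)\to0 .\tag{2.7}$$
We may assume $\varphi\ge0$. Apply (2.7) to the real and imaginary parts of $\varphi(G)e^{\mathrm i\langle s,G\rangle}$. This shows that the laws of $(W,G)$ and $(H^{1/2}Z,G)$, both weighted by $\varphi(G)$, have Fourier transforms whose difference tends to zero. The second family of measures is tight. By Lévy's continuity theorem, every subsequence has a further subsequence along which both have the same weak limit. The function $\psi(H^{-1/2}W)$ is bounded and continuous in $(W,G)$ over the support of $\varphi$, so (ii) follows.

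*(ii) implies (i).* Let $c$ have entry 1 at each constant monomial and 0 elsewhere. Put
$$w_i=c^Tz_i=\nu^{1/2}(X_{i-1})K_i,\qquad M=c^TW,\qquad V=c^THc .$$
Fix $\varphi\in\mathcal L$, and let $s_i$ be $\operatorname{sgn}\Delta_i\varphi(G)$ minus its conditional mean given $\mathcal F_{i-1}$. With adjoined independent standard normal variables $e_i$, the errors
$$\varepsilon_i=s_i+\{1-E(s_i^2\mid\mathcal F_{i-1})\}^{1/2}e_i$$
are admissible. They satisfy $E\{\varepsilon_i\Delta_i\varphi(G)\mid\mathcal F_{i-1}\}=E\{|\Delta_i\varphi(G)|\mid\mathcal F_{i-1}\}$. Therefore
$$E\,\varphi(G)M=a^{-1/2}E\sum_iJ_iw_i|\Delta_i\varphi(G)|\ge\min_{U^+}\nu^{1/2}\cdot D(\varphi).\tag{2.8}$$
On the other hand, $\varphi(G)M=\varphi(G)c^TH^{1/2}T=\sum_j\varphi_j(G)T_j$ with $\varphi_j\in\mathcal L$. By (2.4), $T1\{G\in\operatorname{supp}\varphi\}$ is bounded in $L^2$. Applying (ii) to truncations of the coordinate functions shows that the left side of (2.8) tends to zero.

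Under the extra assumptions, (ii) implies (iii) by tightness. It remains to prove the converse.

*(iii) implies (i).* The extra assumptions give $G=VG_1+o_P(1)$ for a constant $G_1$, and $V$ is tight in $(0,\infty)$. The ratio $M/\sqrt V$ is the inner product of $T$ with a unit vector that converges in probability to a constant. Hence $M/\sqrt V\to N(0,1)$ for all admissible errors.

Take any admissible errors and $t>0$. Let $\tau$ be the first $i$ with $a^{-1}\sum_{j\le i}w_j^2\ge t$, or $n$ if there is none. Adjoin new independent standard normal variables $e_i'$, and put
$$M^t=a^{-1/2}\sum_{i>\tau}w_i\varepsilon_i,\qquad V^t=a^{-1}\sum_{i>\tau}w_i^2=(V-t)^++o(1),\qquad \xi=a^{-1/2}\sum_{i\le\tau}w_ie_i' .$$
For an interval $A$, define new errors to be $\varepsilon_i$ when $i>\tau$ and $\xi\in A$, and $e_i'$ otherwise. These are admissible, and so are the errors $e_i'$ alone. Subtracting the characteristic functions of $M/\sqrt V$ for these two choices gives
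$$E\Big[1\{\xi\in A\}e^{\mathrm is\xi/\sqrt V}\big(e^{\mathrm isM^t/\sqrt V}-e^{-s^2V^t/(2V)}\big)\Big]\to0 .$$
The difference in parentheses vanishes on $\{V<t\}$. On $\{V\ge t\}$, the law of $\xi$ given the original variables is $N(0,t+O(1/a))$. Thus every weak limit $(M_*^t,V_*)$ of $(M^t,V)$ satisfies
$$E\Big[e^{\mathrm isy/\sqrt{V_*}}\big(e^{\mathrm isM_*^t/\sqrt{V_*}}-e^{-s^2(V_*-t)^+/(2V_*)}\big)\Big]=0\tag{2.9}$$
after integration over $y\in A$ against $N(0,t)$. Since $A$ is arbitrary, continuity gives (2.9) for every $y$. For $s\ne0$, uniqueness of Fourier transforms in $y$ shows that the difference in (2.9) has conditional mean zero given $V_*$. So $M_*^t$ is conditionally $N(0,(V_*-t)^+)$.

We have $E(M-M^t)^2\le t+o(1)$. Letting $t\downarrow0$, every weak limit of $(M,V)$ has $M$ conditionally $N(0,V)$. Now $\varphi(G)=\varphi(VG_1)+o_P(1)$, and $\varphi(G)M$ is bounded in $L^2$. Hence $E\,\varphi(G)M\to0$ for all admissible errors, and (2.8) gives (D). □

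**PROOF OF COROLLARY 1.** For bounded $\gamma$ vanishing outside the windows, (C) gives
$$\operatorname{Var}\sum_i\gamma(X_{i-1})\le C(nh^p+nh^{2p})\sup\gamma^2 .$$
With $a=nh^p$, it follows that $G$ converges in probability to $(f(x_k)(\kappa,S_0,\nu(x_k)\Omega_0))_k\in\mathcal O$. Inequality (2.5) with constant $\Phi$ yields (D), and Theorem 1 applies. □

**PROOF OF THEOREM 2.** Take $a=bh^p$. For $\lambda\in[0,\infty)^\ell$ write
$$G^\circ(\lambda)=\big(\lambda_j(\kappa,S_0,\nu(x_j)\Omega_0)\big)_{j\le\ell},$$
and write $\hat f$ for the vector $(\hat f(x_j))_j$.

*Step 1.* We claim that there are $\eta>0$ and a finite set $\mathcal L_0\subset\mathcal L$ such that (2.3) holds whenever the windows are disjoint and
$$h\le\eta,\qquad a\ge1/\eta,\qquad \max_{\varphi\in\mathcal L_0}D(\varphi)\le\eta,\qquad P\Big(\max_{j,\,k\in\mathcal K}\Big|\hat k(x_j,h)-\hat f(x_j)\int k\Big|>\eta\Big)\le\eta .\tag{2.10}$$

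Choose a countable subset of $\mathcal L$ such that each member of $\mathcal L$ is a uniform limit of its elements with supports in a common compact set. If the claim were false, there would be a sequence of models violating (2.3) along which (2.10) holds with $\eta\to0$ and with $\mathcal L_0$ increasing to this subset. By the inequality following (2.5), condition (D) holds along the sequence. So Theorem 1(ii) holds, and it extends by uniform approximation to continuous $\varphi$ with compact support in $\mathcal O$.

On $\{\chi(\hat f)\ne0\}$, the last condition in (2.10) and the uniform continuity of $\nu$ give $G=G^\circ(\hat f)+o_P(1)$. On this event, $G^\circ(\hat f)$ lies in a fixed compact subset of $\mathcal O$. Multiplying $\chi$ by a continuous cutoff equal to one near that subset, we obtain $\chi(\hat f)=\varphi(G)+o_P(1)$ for a continuous $\varphi$ with compact support in $\mathcal O$. On the same event, $T=O_P(1)$ and
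$$R=OT+o_P(1),$$
where $O$ is block diagonal with the orthogonal blocks $\Sigma^{-1/2}S_0^{-1}\Omega_0^{1/2}$. Thus the left side of (2.3) tends to zero, a contradiction.

For the last assertion of the theorem, Taylor's formula and (2.10) for the functions $K(u)u^\alpha$ give, on the same event,
$$\bar\theta(x_j)-\theta(x_j)=h^{q+1}\{B(x_j)+o_P(1)\}.$$
When $ah^{2q+2}\le1/\zeta$, the change of centering alters $R$ by $o_P(1)$. The claim therefore holds for that version too.

*Step 2.* Let $\Lambda$ serve for all $\varphi\in\mathcal L_0$, and suppose that $x_1,\dots,x_\ell$ are $(\eta',L)$-regular. The common refinement of their partitions has at most $\ell L$ intervals. Each carries a vector $\lambda=(\lambda_1,\dots,\lambda_\ell)$ that does not depend on $h$ within the interval.

Discard the $\ell$ exceptional sets of bandwidths in (2.6). Let $\omega_\nu$ be the modulus of continuity of $\nu$ on $U^+$. For the remaining $h$, with probability at least $1-\ell\eta'$,
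$$\max_{j,k}\Big|\hat k(x_j,h)-\hat f(x_j)\int k\Big|\le C\eta',\qquad \|G-G^\circ(\lambda)\|\le C\{\eta'+L\omega_\nu(h)\}.$$
Choose $\eta'\le\zeta$ small, depending only on $\eta$, $\mathcal L_0$ and the fixed data, and then restrict $h$ to be small in terms of $L$. The last condition in (2.10) then holds. Also, (2.5) with $\Phi=\varphi(G^\circ(\lambda))$ gives
$$D(\varphi)\le\frac\eta2+\|K\|_\infty(bh^p)^{-1/2}E\sum_iJ_i(h)|\Delta_i\Phi|,\qquad\varphi\in\mathcal L_0 .$$
Within each interval, $\Phi$ does not depend on $h$. By Lemma 2 and Chebyshev's inequality, the last term exceeds $\eta/2$ only on a set of logarithmic measure at most $C\Lambda\|\varphi\|_\infty^2/\eta^2$. Summing over the intervals and over $\mathcal L_0$, we obtain (2.10) for all $h\le1/C$ with $bh^p\ge C$, outside a set of logarithmic measure at most $C$.

Finally, Lemma 3 with $\eta'$ supplies $L$ and the set $U_0$. □

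**PROOF OF THEOREM 3.** By Step 2, it suffices to show that for every $\eta$ the given points are $(\eta,L)$-regular for some $L$. Use a single interval, with $\lambda=n^{-1}\sum_{i=r}^{n-1}p_i(x)\le c_1$. For $k\in\mathcal K$,
$$h^{-p}E\{k((X_i-x)/h)\mid\mathcal F_{i-r}\}=p_i(x)\int k+O\Big(\sup_{s\le h}\omega(s)\Big).$$
The sum of the conditionally centered terms splits into $r$ martingales, each with variance $O(nh^p)$. The first $r$ observations contribute $O(1/(nh^p))$ to $\hat k$. Hence (2.6) holds for all $h\le1/L$ with $nh^p\ge L$, once $L$ is large. □

**PROOF OF LEMMA 1.** Let $M_j$ and $V_j$ be the partial sums, and put
$$\mathcal E_j=e^{\mathrm iM_j+V_j/2},\qquad \rho_j=e^{\mathrm iw_j\varepsilon_j+w_j^2/2}-1 .$$
Then $|\mathcal E_j|\le e^{L/2}$ and $\mathcal E_n-1=\sum\mathcal E_{j-1}\rho_j$. Moreover,
$$E\,\Phi\mathcal E_{j-1}\rho_j=E\big[E(\Phi\mid\mathcal F_{j-1})\mathcal E_{j-1}E(\rho_j\mid\mathcal F_{j-1})\big]+E\big[\mathcal E_{j-1}\rho_j\Delta_j\Phi\big].$$
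Conditions (A) and (B) give $|E(\rho_j\mid\mathcal F_{j-1})|\le C|w_j|^{2+\delta}$. The first terms therefore sum to at most $C\gamma^\delta$ in absolute value.

For the second terms, use $|\rho_j|\le C|w_j|(1+|\varepsilon_j|)$ and $\sum E(\Delta_j\Phi)^2\le1$. For every $y>0$, their total absolute value is at most
$$C(1+y)D+C\Big(E\sum w_j^2\varepsilon_j^21\{|\varepsilon_j|>y\}\Big)^{1/2}\le C(1+y)D+Cy^{-\delta/2}.$$
Take $y=D^{-2/(2+\delta)}$, or let $y\to\infty$ if $D=0$, and note that $D\le L^{1/2}$. □

**PROOF OF LEMMA 2.** Work in the Hilbert space of random arrays with inner product $\langle c,c'\rangle=E\sum_ic_ic_i'$. Let $w(t)$ be the array $(bh^p)^{-1/2}J_i(h)$ at $h=e^t$. For $h'=e^{t'}\le h$, the bound $\sum J_i(h')\le\Lambda bh'^p$ gives
$$0\le\langle w(t),w(t')\rangle\le\Lambda(h'/h)^{p/2}=\Lambda e^{-p|t-t'|/2}.$$
By Young's inequality, every compactly supported $y\in L^2(\mathbb R)$ satisfies
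$$\Big\|\int y(t)w(t)\,dt\Big\|^2\le\frac{4\Lambda}p\int y^2 .$$
By duality, $\int\langle w(t),c\rangle^2dt\le(4\Lambda/p)\|c\|^2$ for every array $c$. Take $c_i=|\Delta_i\Phi|$, for which $\|c\|^2\le E\Phi^2$. □

## 3. Partial derivative estimation

### 3.1 *Confidence intervals*

Let $q\ge1$, and let $m$ be $C^{q+1}$ on a neighborhood of $U^+$. Denote by $\hat\theta_j$ and $\Sigma_{jj}$ the entries belonging to the $j$th linear monomial. Let $\hat\nu(x)$ be the sample variance of the responses in the window. For $m_j=\partial m/\partial x_j$, consider the interval
$$\mathcal I(x,h)=\frac{\hat\theta_j(x)}h\pm z_{\alpha/2}\Big(\frac{\kappa\,\hat\nu(x)\Sigma_{jj}}{h^2N(x)}\Big)^{1/2},$$
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. The interval does not involve $b$.

**COROLLARY 2.** *Assume* (A), (B) *and* (2.1). *Fix $\zeta>0$ and $c\in(0,1/2)$, and let $A_c=\{c\le\hat f(x)\le1/c\}$. There is $C$, not depending on $n$, $b$ or the design, such that for every $x\in U$ outside a set of measure at most $\zeta$,*
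$$\alpha P(A_{2c})-\zeta\ \le\ P\big(m_j(x)\notin\mathcal I(x,h),\ A_c\big)\ \le\ \alpha+\zeta .$$
*This holds for all $h$ with $h\le1/C$, $bh^p\ge C$ and $bh^{p+2q+2}\le1/C$, outside a set of logarithmic measure at most $C$.*

**PROOF.** Put $a=bh^p$ and $\Lambda=\kappa/c$, so that $J_i=I_i$ on $A_c$. The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_i|^s\le2\sum E|\xi_i|^s$ for martingale differences $\xi_i$ and $1\le s\le2$. With $s=1+\delta/2$, it shows that $\sum J_i\varepsilon_i$ and $\sum J_i(\varepsilon_i^2-1)$ are $o_P(a)$ as $a\to\infty$, uniformly in the design. By continuity of $m$ and $\nu$, it follows that $\hat\nu(x)-\nu(x)$ is uniformly small in probability on $A_c$.

The standardized bias $a^{1/2}h^{q+1}B(x)$ is small when $C$ is large. Now bound the indicators of the rejection region and of $A_c$ from above and below by continuous functions, and apply Theorem 2 to each pair. □

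With $q=3$, the corollary covers the range $nh^{p+6}=O(1)$ used for bias-adjusted intervals in Lu (1999). Raising the order of the fit is a standard form of bias correction; see Calonico *et al.* (2018).

The exceptional bandwidths are unknown, but randomization makes them unlikely. Suppose that $\log h$ is drawn uniformly, independently of the data, from an interval of length $\Gamma$ within the permitted range. At every nonexceptional $x$, the upper bound then holds with $\alpha+\zeta+C/\Gamma$. The length $\Gamma$ may tend to infinity arbitrarily slowly.

### 3.2 *Examples*

*Example 1. (Both exceptional sets are needed.)* We use a two-stage design of a kind familiar from adaptive experiments; compare Hadad *et al.* (2021). Let $p=1$, $q=0$, $K=1_{[-1,1]}$, $\nu=1$ and $b=n$, with $n$ even and independent standard normal errors. Then $R(x)=W_x/N(x)^{1/2}$, where $W_x$ is the sum of the errors in the window.

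Partition $[0,1]$ into cells. The first $n/2$ predictors are independent and uniform on $[0,2]$. For a cell $Q$, put $s_Q=1$ if the first-stage errors in $Q$ have a positive sum, and $s_Q=0$ otherwise. Draw the remaining predictors independently with density $(1+s_Q)/4$ on each $Q$, spreading the rest of the mass uniformly over $(1,2]$. All conditional densities lie between $1/4$ and $3/4$ on $[0,2]$.

Let $nh\to\infty$, and suppose that the window $A\subset[0,1]$ contains a cell $Q_0$ with $|Q_0|\ge|A|/4$. With $\bar s=\sum_Qs_Q|Q\cap A|/|A|$, we have
$$N(x)/(nh)=(3+\bar s)/4+o_P(1).$$
Thus $\hat f(x)$ stays within $o_P(1)$ of $[3/8,1/2]$, and $R(x)=R'+o_P(1)$, where
$$R'=(nh)^{-1/2}W_x\,\rho(\bar s),\qquad\rho(s)=2(3+s)^{-1/2}.$$
The variable $R'$ is bounded in $L^2$, and the second-stage errors contribute nothing to its mean.

Condition on the first-stage predictors, and let $n_Q$ and $n_{Q\cap A}$ be their counts in $Q$ and $Q\cap A$. The $s_Q$ of nonempty cells are independent fair bits. Given these bits, the first-stage error sum in $Q\cap A$ has mean $(2s_Q-1)(2/\pi)^{1/2}n_{Q\cap A}\,n_Q^{-1/2}$. Since $\rho'\le-1/8$ on $[0,1]$, every cell makes a nonpositive contribution to $ER'$. The cell $Q_0$ contributes at most
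$$-\frac1{64}\Big(\frac2\pi\Big)^{1/2}E\Big(\frac{n_{Q_0}}{nh}\Big)^{1/2}.$$
Here $n_{Q_0}$ is binomial with mean at least $nh/8$, so $\limsup ER'$ is at most a negative absolute constant. Consequently (2.3) fails for a fixed truncation $\psi$ of the identity, a fixed $\chi$ equal to one near $[3/8,1/2]$, and a fixed $\zeta>0$. Two partitions are of interest.

(a) Take cells of length $h_n$, where $h_n\to0$ and $nh_n\to\infty$. The approximation fails on the whole octave $[h_n,2h_n]$ at every $x\in(0,1)$.

(b) Take the shells $\{2^{-j-1}<|y-1/2|\le2^{-j}\}$, $j\ge1$. The approximation fails at $x=1/2$ along every sequence with $h\to0$ and $nh\to\infty$.

*Example 2. (Nonlinear autoregression.)* Let $X_i=(Y_i,\dots,Y_{i-p+1})^T$ in (1.1). Theorem 2 applies for every $p$ and every initial law, with $m$ and $\nu$ unrestricted outside $U^+$. The innovations may be discrete, and their conditional laws may depend on time and on the entire past.

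Suppose further that $p=1$, that $\nu$ is bounded away from zero on $\mathbb R$, and that the conditional densities of the $\varepsilon_i$ are uniformly bounded and uniformly Lipschitz. Then the conditional densities of the $X_i$ have the same properties. Theorem 3 therefore applies at every prescribed point of $U$.

## Appendix: Proof of Lemma 3

Let $\mu$ put mass $1/b$ at each of $X_0,\dots,X_{n-1}$ that lies in $U^+$. By (2.1), $E\mu(\mathbb R^p)\le1$. For a finite signed measure or a function $\sigma$, write
$$A_h^k\sigma(x)=h^{-p}\int k((y-x)/h)\,\sigma(dy).$$
For $x\in U$, $k\in\mathcal K$ and $h$ below a fixed constant, $\hat k(x,h)=A_h^k\mu(x)$.

Put $t=3^p/\eta^2$, and select the maximal dyadic cubes $Q$ with $\mu(Q)>t|Q|$. They are disjoint and contain all the atoms of $\mu$. Define
$$g=\sum_Q\frac{\mu(Q)}{|Q|}1_Q,\qquad\beta_Q=\mu|_Q-g1_Q\,dy .$$
Then $\mu=g\,dy+\sum\beta_Q$. By maximality, $0\le g\le2^pt$, and hence $E\|g\|_2^2\le2^pt$. Let $Q^*$ be the union of the concentric triples of the selected cubes. We have
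$$\int P(x\in Q^*)\,dx\le3^p/t=\eta^2 .\tag{A.1}$$
Let $g_j$ be the average of $g$ on the dyadic cubes of side $2^{-j}$. Define $j(h)$ by $2^{-j(h)-1}<h\le2^{-j(h)}$.

*Step 1.* Let $k$ be Lipschitz and vanish outside the ball of radius 2. Write $g=\sum_{l\in\mathbb Z}d_l$, where the $d_l=g_l-g_{l-1}$ are orthogonal in $L^2(dx)$, and let $j=j(h)$.

If $l>j$, then $d_l$ has mean zero on cubes of side $2^{1-l}$. The Lipschitz property gives $\|A_h^kd_l\|_2\le C2^{j-l}\|d_l\|_2$.

If $l\le j$, then $d_l$ is constant on cubes of side $2^{-l}$, so that $\|d_l(\cdot+z)-d_l\|_2^2\le C2^l|z|\,\|d_l\|_2^2$. This gives $\|A_h^kd_l-d_l\int k\|_2\le C2^{(l-j)/2}\|d_l\|_2$.

Summing over $l$ and using Young's inequality for sequences, we obtain
$$\int_0^1\Big\|A_h^kg-g_{j(h)}\int k\Big\|_2^2\frac{dh}h\le C\|g\|_2^2 .\tag{A.2}$$

Next, let $s$ be the side of a selected cube $Q$. The measure $\beta_Q$ has total mass zero and total variation at most $2\mu(Q)$. Hence $\|A_h^k\beta_Q\|_1\le C\mu(Q)s/h$. Outside $Q^*$, the function $A_h^k\beta_Q$ vanishes unless $h\ge s/2$. Thus
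$$\int_0^1\int_{x\notin Q^*}\Big|A_h^k\sum_Q\beta_Q\Big|\,dx\,\frac{dh}h\le C\mu(\mathbb R^p).\tag{A.3}$$

*Step 2.* Put $\Xi_k(x,h)=A_h^k\mu(x)-g_{j(h)}(x)\int k$. Each $k\in\mathcal K$ is Riemann integrable. It therefore lies between Lipschitz functions $k^-\le k\le k^+$ that vanish outside the ball of radius 2 and satisfy $\int(k^+-k^-)\le\eta/(2^pt)$. Since $\mu\ge0$ and $0\le g_j\le2^pt$,
$$|\Xi_k|\le\max(|\Xi_{k^-}|,|\Xi_{k^+}|)+\eta .$$
By (A.2), (A.3) and Markov's inequality,
$$\int_U\int_0^1P\Big(\max_{k\in\mathcal K}|\Xi_k(x,h)|>2\eta,\ x\notin Q^*\Big)\frac{dh}h\,dx\le C_\eta,$$
where $C_\eta$ does not depend on $n$, $b$ or the design. Apply Markov's inequality to this bound and to (A.1). For all $x\in U$ outside a set of measure $2\eta$, we obtain
$$P\Big(\max_{k\in\mathcal K}|\Xi_k(x,h)|>2\eta\Big)\le2\eta\tag{A.4}$$
for all $h\le1$ outside a set of logarithmic measure $C_\eta/\eta^2$.

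*Step 3.* Regard $x\mapsto g_j(x)$, $j\ge0$, as a martingale for the dyadic filtration on each unit cube, with values in the Hilbert space $L^2(P)$. Put $\tau_0=0$ and
$$\tau_{l+1}(x)=\min\{j>\tau_l(x):\|g_j(x)-g_{\tau_l(x)}(x)\|_{L^2(P)}>\eta^{3/2}\}.$$
These are stopping times of the dyadic filtration, and they do not depend on the sample. Orthogonality of the stopped increments gives
$$\eta^3\int\#\{l\ge1:\tau_l(x)<\infty\}\,dx\le E\|g\|_2^2\le2^pt .$$
Outside a set of $x$ of measure $\eta$, there are therefore at most $2^pt/\eta^4$ finite stopping times after $\tau_0$.

For such $x$, divide the bandwidths into the intervals $\{h:\tau_l(x)\le j(h)<\tau_{l+1}(x)\}$. On the $l$th interval take $\lambda=g_{\tau_l(x)}(x)\in[0,2^pt]$. Chebyshev's inequality gives $P(|g_{j(h)}(x)-\lambda|>\eta)\le\eta$.

Together with (A.4), this shows that all points of $U$ outside a set of measure $3\eta$ are $(c'\eta,L)$-regular. Here $c'=3+\max_{k\in\mathcal K}|\int k|$, and $L$ depends only on $\eta$, $\mathcal K$, $U$ and $U^+$. Replacing $\eta$ by $\eta/c'$ completes the proof. □

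## References

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference, *J. Amer. Statist. Assoc.*, **113**, 767–779.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes, *Stochastic Process. Appl.*, **21**, 179–193.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2022). Yurinskii's coupling for martingales, arXiv:2210.00362.

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors, *Stochastic Process. Appl.*, **121**, 2899–2924.

Duffy, J. A. (2017). Uniformly valid inference in nonparametric predictive regression, arXiv:1509.05017.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments, *Proc. Natl. Acad. Sci. USA*, **118**, e2014602118.

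Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law, *Séminaire de Probabilités XXXI*, Lecture Notes in Math., **1655**, 232–246, Springer, Berlin.

Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998). Oscillation in ergodic theory, *Ergodic Theory Dynam. Systems*, **18**, 889–935.

Karlsen, H. A. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series, *Ann. Statist.*, **29**, 372–416.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.*, **10**, 154–166.

Laïb, N. and Louani, D. (2010). Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, *J. Multivariate Anal.*, **101**, 2266–2281.

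Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales, *Z. Wahrsch. Verw. Gebiete*, **36**, 295–316.

Lu, Z.-Q. (1999). Multivariate local polynomial fitting for martingale nonlinear regression models, *Ann. Inst. Statist. Math.*, **51**, 691–706.

Masry, E. (1996). Multivariate regression estimation: local polynomial fitting for time series, *Stochastic Process. Appl.*, **65**, 81–101.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.*, **36**, 299–303.

Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegration, *Econometric Theory*, **30**, 509–535.

Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression, *Econometric Theory*, **25**, 710–738.

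Wu, W. B., Huang, Y. and Huang, Y. (2010). Kernel estimation for time series: an asymptotic theory, *Stochastic Process. Appl.*, **120**, 2412–2431.
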